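# What prior knowledge of skewness is worth in density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asymmetric kernels have been advocated on the ground that knowing the direction of skewness should make density estimation more efficient. We quantify the gain when skewness is understood in van Zwet's sense. For positive variates with bounded median and a density in a sufficiently large Hölder ball of order $\beta$, skewness improves the minimax $L_p$ rate by a power of $n$ for every $1<p<2+1/\beta$, and we find the exact rate. When $\beta=2$, the minimax integrated mean squared error falls from $n^{-2/3}$ to $n^{-7/9}$. For uniformly bounded densities on $[0,1]$ in a Sobolev ellipsoid of order $\beta\ne1$, we find the exact minimax constant. There, skewness is asymptotically worth a doubling of the sample if $\beta<1$, and nothing if $\beta>1$.

*Keywords:* Asymmetric kernels; Convex transform order; Integrated mean squared error (IMSE); Minimax risk; Heavy tails

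*JEL classification:* C13; C14

## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of a variate $X$ with density $f$ and distribution function $F$. The usual estimator of $f$ is

$$\hat f_{K,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(t)\equiv h^{-1}K(t/h). \tag{1}$$

Cline (1988) proved that an asymmetric $K$ is inadmissible for IMSE. Abadir and Lawford (2004) replied that the direction of skewness is often known in advance, as with incomes, and that using this information should improve efficiency. They proposed a cubic kernel for the purpose. Their argument raises a question that goes beyond the choice of $K$: how much does the best of all estimators gain from knowing that $f$ is skewed?

We use the classical definition of van Zwet (1964, 1979); see also Arab et al. (2021). Suppose that $F$ is strictly increasing on $(\ell,u)\equiv\{x:0<F(x)<1\}$. Call $f$ *right-skewed* if the reflection

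$$R(x)\equiv F^{-1}(1-F(x)),$$

which exchanges matching lower and upper quantiles, is convex on $(\ell,u)$. This holds for every increasing convex transformation of a symmetric variate supported on an interval, and for every decreasing density. It covers the gamma, lognormal and Pareto laws. Symmetry is the boundary case where $R$ is linear. The condition requires no moments and allows any number of modes.

The first gain is in the rate of convergence. Over Hölder balls, an unbounded support is known to slow the $L_p$ rate when $p<2+1/\beta$; see Juditsky and Lambert-Lacroix (2004) and Reynaud-Bouret et al. (2011). Goldenshluger and Lepski (2014) obtain faster rates by assuming that the tails are small enough. For positive variates with bounded median, and a large enough ball, we show that skewness improves the rate for all $1<p<2+1/\beta$, with no further condition on the upper tail. In $L_1$, under a bound on a squared logarithmic moment, it turns a logarithmic rate into a polynomial one. This last gain is attained by windows that widen to the right, and by no estimator (1) with a nonnegative kernel.

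Widening windows are themselves familiar. They appear in Birgé's (1987) histograms for decreasing densities, the transformations of Wand et al. (1991) and the gamma kernels of Chen (2000), whose minimax properties are studied by Ouimet (2026).

The second gain is in the effective sample size. For a symmetric density, reflecting the data halves the variance of (1); see Kraft et al. (1985) and Meloche (1991). By contrast, order restrictions have been found not to improve the minimax risk for smooth densities on a bounded interval; see Kiefer (1982) and Efromovich (2001). We show that skewness can behave in either way. For bounded densities on $[0,1]$ with Sobolev smoothness below one, it is as informative as exact symmetry. Above one, it leaves the bound of Efromovich and Pinsker (1982) unchanged. We know of no earlier minimax results under this skewness restriction.

Section 2 derives the rates. Section 3 deals with the doubling of the sample and the exact constants, and Section 4 concludes. Throughout, $c$ and $C$ are positive constants that may depend on the fixed parameters, but not on $n$ or $f$.

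## 2. Skewness and rates of convergence

Let $\beta>0$, $k=\lceil\beta\rceil-1$ and $b=\min(\beta,1)$. Let $\mathcal F_\beta$ consist of the densities on $[0,\infty)$ with median at most $1$ such that

$$\max_{0\le i\le k}\|f^{(i)}\|_\infty\le L,\qquad |f^{(k)}(x)-f^{(k)}(y)|\le L|x-y|^{\beta-k}\quad(x,y\ge0).$$

Let $\mathcal S_\beta$ be its right-skewed members. In this section, $L$ is fixed and exceeds a constant depending only on $\beta$, and $n$ is large. Write

$$\mathcal R_p(\mathcal F)\equiv\inf_{\hat f}\sup_{f\in\mathcal F}\big(E\|\hat f-f\|_p^p\big)^{1/p},$$

where the infimum is over all estimators. Thus $\mathcal R_2^2$ is the minimax IMSE.

**Theorem 1.** *Let $1<p<2+1/\beta$. Then $\mathcal R_p(\mathcal S_\beta)\asymp n^{-r}$, where*

$$r=\frac{\beta}{2\beta+1}\quad\text{if }\beta\le1,\qquad r=\frac{2\beta p-\beta+1}{3p(\beta+1)}\quad\text{if }\beta>1.$$

*Without skewness, $\mathcal R_p(\mathcal F_\beta)\ge cn^{-r_0}$, where $r_0=\beta(p-1)/[p(\beta+1)]<r$. The order $n^{-r_0}$ is attained when $p=2$.*

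The exponent $r_0$ is that of Juditsky and Lambert-Lacroix (2004), and is included for comparison.

We need two lemmas. The first shows that skewness passes the regularity of the lower half of the distribution on to every scale of the upper tail. Put $y_j=2^j-1$ and $I_j=[y_j,y_{j+1})$ for $j\ge0$.

**Lemma 1.** *For each $f\in\mathcal S_\beta$ there are $a_j\ge0$ with $\sum_ja_j\le14L$ such that*

$$\sup_{x\ge y_j}f(x)\le a_j2^{-j},\qquad\int_{I_j}|f(x+t)-f(x)|\,dx\le a_j(t/2^j)^b\quad(0<t\le2^j).$$

**Proof.** We have $f\le L$ and $|f(x)-f(y)|\le L|x-y|^b$, so we may take $a_0=a_1=4L$.

If $u<\infty$, set $R=\ell$ on $[u,\infty)$. On $[1,\infty)$, the function $R$ is then convex and nonincreasing, with values in $[0,1]$. Let $-w$ be its right derivative, so that $w$ is nonnegative and nonincreasing. Differentiating $1-F(x)=F(R(x))$ gives

$$f(x)=f(R(x))\,w(x),\qquad x\ge1.$$

For $j\ge2$, put $d_j=R(y_{j-1})-R(y_j)$. Then $\sum_jd_j\le1$ and $w(y_j)\le2d_j2^{-j}$. Hence $f\le2Ld_j2^{-j}$ beyond $y_j$. Moreover, for $x\in I_j$,

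$$|f(x+t)-f(x)|\le L\{w(x)-w(x+t)\}+Lw(y_j)\{tw(y_j)\}^b.$$

The integral of the right-hand side over $I_j$ is at most

$$Ltw(y_j)+L2^jw(y_j)\{tw(y_j)\}^b\le6Ld_j(t/2^j)^b.$$

Take $a_j=6Ld_j$. □

The second lemma is a standard selection bound; compare Massart (2007).

**Lemma 2.** *Let $f\le B$ on an interval $D$, and let $\|\cdot\|$ be the norm of $L_2(D)$. Let $g_i:D\to[0,B]$ be finitely many given square-integrable functions, let $\sum_ie^{-\Delta_i}\le1$, and let $0<\delta\le1/2$. From $n$ observations one can select an index $\hat\imath$ such that*

$$E\|g_{\hat\imath}-f\|^2\le\min_i\Big\{(1+4\delta)\|g_i-f\|^2+\frac{CB(\Delta_i+1)}{\delta n}\Big\},$$

*where $C$ is absolute.*

**Proof.** Let $P_n$ and $P$ denote sample and population means, with all functions set to zero off $D$. Put $\kappa=4B/(\delta n)$, and let $\hat\imath$ minimise $\|g_i\|^2-2P_ng_i+\kappa\Delta_i$. Up to a term free of $i$, this criterion is $e_i-Z_i+\kappa\Delta_i$, where $e_i=\|g_i-f\|^2$ and $Z_i=2(P_n-P)(g_i-f)$.

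Each $Z_i$ is an average of centred terms bounded by $4B$, with variance at most $4Be_i$. By Bernstein's inequality, with probability at least $1-2e^{-t}$ we have, for all $i$,

$$|Z_i|\le\sqrt{8Be_i(\Delta_i+t)/n}+4B(\Delta_i+t)/(3n)\le\delta e_i+\kappa(\Delta_i+t).$$

On this event, $(1-\delta)e_{\hat\imath}\le(1+\delta)e_i+2\kappa(\Delta_i+t)$ for every $i$. Integrating over $t$ gives the result. □

Take a bounded $K$ supported on $[-1,0]$, with $\int K=1$ and $\int t^iK(t)\,dt=0$ for $1\le i\le k$. Given windows $0<h_j\le2^j$, define

$$\hat f(x)=\frac1n\sum_{i=1}^nK_{h_j}(x-X_i),\qquad x\in I_j. \tag{2}$$

**Proof of Theorem 1.** *Upper bounds.* Let $\mu=E\hat f-f$ and $\xi=\hat f-E\hat f$. On $I_j$,

$$\mu(x)=\int K(t)\{f(x-h_jt)-f(x)\}\,dt.$$

Taylor's theorem gives $|\mu|\le Ch_j^\beta$ there, and Lemma 1 gives $\int_{I_j}|\mu|\le Ca_j(h_j/2^j)^b$. Therefore

$$\int_{I_j}|\mu|^p\le C\min\big\{2^jh_j^{\beta p},\ h_j^{\beta(p-1)}(h_j/2^j)^b\big\}. \tag{3}$$

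For $x\in I_j$, let $v(x)=h_j^{-1}\Pr(x\le X\le x+h_j)$. Then $v\le C2^{-j}$ on $I_j$. Also $\int_{I_j}v\le m_j\equiv\Pr(X\in I_j\cup I_{j+1})$, so $\int v\le2$. Jensen's inequality for $p\le2$, and Rosenthal's for $p>2$, give

$$E|\xi(x)|^p\le C\Big(\frac{v(x)}{nh_j}\Big)^{p/2}+C\,1_{p>2}\frac{v(x)}{(nh_j)^{p-1}}. \tag{4}$$

Choose an integer $J\ge0$ with $T\equiv2^J\asymp n^{(\beta-b)/(3\beta+3)}$, and put $h=(nT)^{-1/(2\beta+1)}$. Substitution shows that

$$\frac1{nh}=Th^{2\beta},\qquad Th^\beta\asymp(h/T)^b\le1,\qquad Th^{\beta p}\asymp n^{-rp}. \tag{5}$$

Use $h_j=(n2^j)^{-1/(2\beta+1)}$ for $j\le J$, and $h_j=2^{\gamma(j-J)}h$ for $j>J$, with $\gamma\in[0,1)$ to be chosen.

For $j\le J$, both (3) and the integral over $I_j$ of the first term of (4) are at most $C2^jh_j^{\beta p}$. Since $p<2+1/\beta$, these bounds grow geometrically in $j$, and their sum is $O(Th^{\beta p})$.

For $j=J+i$ with $i\ge1$, (3) and (5) give

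$$\int_{I_j}|\mu|^p\le CTh^{\beta p}\,2^{-i\{b-\gamma(\beta(p-1)+b)\}}. \tag{6}$$

There are three cases.

(a) If $p\ge2$, take $\gamma=0$, so that (6) is summable. For $j>J$ we have $v/(nh)\le Ch^{2\beta}$. The first term of (4) therefore contributes at most $Ch^{\beta(p-2)}\int v/(nh)\le CTh^{\beta p}$ on these blocks. Since $h_j\ge h$ for all $j$, the second term contributes in total at most

$$C(nh)^{1-p}=CTh^{\beta p}(Th^\beta)^{p-2}\le CTh^{\beta p}.$$

(b) If $p<2$ and $\beta(2-p)<2b$, we can choose

$$\frac2p-1<\gamma<\frac b{\beta(p-1)+b}.$$

Then (6) is summable. The integral of (4) over $I_{J+i}$ is at most $CTh^{\beta p}2^{i\{1-p(1+\gamma)/2\}}$, which is summable too.

(c) Otherwise $p<2$ and $\beta>2$, and we change the estimator on the blocks $j>J$. By Lemma 1 with $b=1$, the rescaled densities $s\mapsto2^jf(y_j+2^js)$ have uniformly bounded supremum and total variation on $[0,1]$.

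Uniformly bounded monotone functions have $L_2$ $\epsilon$-nets of log-cardinality $O(1/\epsilon)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). By taking differences, so do these rescaled densities. Lemma 2 with $\epsilon=n^{-1/3}$ estimates each of them on $[0,1]$ with IMSE at most $Cn^{-2/3}$. Scaling back and using Jensen's inequality, block $j$ contributes at most $C2^{j(1-p)}n^{-p/3}$. The sum over $j>J$ is $O(T^{1-p}n^{-p/3})$. This is $O(Th^{\beta p})$, because $Th^\beta\asymp n^{-1/3}$ here.

In all cases, (5) gives $\mathcal R_p(\mathcal S_\beta)\le Cn^{-r}$.

For $f\in\mathcal F_\beta$ and a constant window $h$, we have $\int\mu^2\le Ch^\beta\int|\mu|\le Ch^\beta$ and $\int E\xi^2\le C/(nh)$. Taking $h=n^{-1/(\beta+1)}$ gives $\mathcal R_2(\mathcal F_\beta)\le Cn^{-r_0}$.

*Lower bounds.* We use the following form of Assouad's lemma (Tsybakov, 2009, Theorem 2.12), valid for $p\ge1$. Suppose that $f_\omega=f_0+\sum_i\omega_i\psi_i$, with $\omega_i\in\{0,1\}$, are densities, that the $\psi_i$ have disjoint supports, and that $n\int\psi_i^2/f_0\le1/2$. Then every estimator satisfies

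$$\max_\omega E\|\hat f-f_\omega\|_p^p\ge c\sum_i\|\psi_i\|_p^p. \tag{7}$$

Fix a smooth $\psi\ne0$ supported in $(0,1)$, with $\int\psi=0$. By *bumps of width* $h\le1$ on an interval, we mean as many disjoint translates of $c_0h^\beta\psi(x/h)$ as fit into it. Here $c_0$ is a small constant. Sums of such bumps have uniformly bounded Hölder norm. So do the decreasing densities

$$f_{\eta,T}(x)=4(1-\eta)e^{-4x}+\eta T^{-1}e^{-x/T},\qquad0<\eta\le\tfrac14,\quad T\ge1,$$

whose medians are below $1$.

(i) For $\mathcal F_\beta$, let $h=n^{-1/(\beta+1)}$, $T=\eta h^{-\beta}$ and $f_0=f_{\eta,T}$, with bumps on $[T,2T]$. On that interval $f_0\ge e^{-2}h^\beta$. For small $c_0$ we thus have $f_0/2\le f_\omega\le2f_0$ and $n\int\psi_i^2/f_0\le Cc_0^2$. The bound (7) is of order

$$Th^{\beta p}=\eta h^{\beta(p-1)},$$

which is of order $n^{-r_0p}$ when $\eta=1/4$.

(ii) For $\mathcal S_\beta$ with $\beta\le1$, let $f_0$ be smooth, positive exactly on $(0,1)$ and symmetric about $1/2$. Let each $\psi_i$ be a bump of width $h=n^{-1/(2\beta+1)}$ in $[1/4,1/2]$ plus its mirror image. For small $c_0$, the $f_\omega$ are symmetric and positive on $(0,1)$, hence right-skewed. The bound (7) applies and is of order $h^{\beta p}=n^{-rp}$.

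(iii) For $\mathcal S_\beta$ with $\beta>1$, take $T$ and $h$ as in (5), so that $h^{\beta-1}\asymp T^{-2}$. Let $f_0=f_{1/4,T}$, with bumps on $[T,2T]$. On that interval $f_0\ge c/T$ and $f_0'\le-c/T^2$, whereas the bumps have slope $O(c_0h^{\beta-1})$. For small $c_0$, every $f_\omega$ is decreasing, hence right-skewed. Also $n\int\psi_i^2/f_0\le Cc_0^2nTh^{2\beta+1}=Cc_0^2$. The bound (7) is of order $Th^{\beta p}\asymp n^{-rp}$.

Finally, for either formula for $r$, the inequality $r>r_0$ is equivalent to $p<2+1/\beta$. □

**Remark 1.** For $p=2$, the same bounds hold with the single window $h$ of (5) on all blocks. When $\beta=2$, the minimax IMSE $n^{-7/9}$ is attained with $h\asymp n^{-2/9}$. This gain comes from a better bound on the bias, and does not conflict with Cline's theorem.

**Remark 2.** Construction (iii) uses only decreasing densities. For $\beta>1$, skewness therefore yields the same rate as the much stronger assumption of monotonicity.

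**Remark 3.** The definition of skewness matters. In construction (i) with $\eta=1/4$, the moments of $X/T$ tend to those of a mixture of an atom at zero and a unit exponential. Its third central moment is $6\eta-6\eta^2+2\eta^3>0$. Knowing only that the third central moment is positive thus leaves the lower bound $n^{-r_0}$ in place.

The contrast is greater in $L_1$. Let $\mathcal F_\beta^*$ and $\mathcal S_\beta^*$ be the subclasses on which $E\log^2(1+X)\le L$.

**Theorem 2.** *(a) The estimator (2) with $h_j=2^jn^{-1/(2b+1)}$ has $L_1$ risk at most $Cn^{-b/(2b+1)}$ on $\mathcal S_\beta^*$. This is the minimax order if $\beta\le1$.*

*(b) Without skewness, $\mathcal R_1(\mathcal F_\beta^*)\ge c(\log n)^{-2}$.*

*(c) With the infimum taken over all $h>0$ and all probability densities $K$, symmetric or not,*

$$\sup_{f\in\mathcal S_\beta^*}E\inf_{K,h}\|\hat f_{K,h}-f\|_1\ge c(\log n)^{-2}.$$

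**Proof.** (a) Write $h_j=2^jh$. Then $\int|\mu|\le Ch^b\sum_ja_j\le Ch^b$. The bound (4) also holds for $p=1$, so the Cauchy–Schwarz inequality gives

$$\int E|\xi|\le\frac C{\sqrt{nh}}\sum_jm_j^{1/2}\le\frac C{\sqrt{nh}}\Big(\sum_j(1+j)^2m_j\Big)^{1/2}\le\frac C{\sqrt{nh}}.$$

This proves the upper bound. Construction (ii) gives the lower bound.

(b) Use construction (i) with $p=1$ and $\eta=(\log n)^{-2}$. The logarithmic moment is bounded because $T\le n$.

(c) Take $f=f_{\eta,T}\in\mathcal S_\beta^*$ with $\eta=(\log n)^{-2}$ and $T=n^6$. Call an observation *remote* if it comes from the second component of this mixture. With probability tending to one, there are at least $\eta n/2$ remote observations, and any two are more than $n^2+1$ apart. Work on this event, and suppose that $\|\hat f_{K,h}-f\|_1<1/4$.

Then $\int_0^1\hat f_{K,h}\ge1/4$, so $K_h$ gives mass at least $1/4$ to some interval $U$ of length one. The intervals $X_i+U$ with $X_i$ remote are disjoint, and at most one of them meets $[0,n^2]$. On the union of the others, $\hat f_{K,h}$ has mass at least $(\eta n/2-1)/(4n)$, whereas $f$ has mass $O(n^{-5})$. Hence $\|\hat f_{K,h}-f\|_1\ge\eta/9$ for large $n$, simultaneously for all $K$ and $h$. □

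## 3. Skewness and the effective sample size

If $R$ were known, each $R(X_i)$ would be a further observation from $f$. Convexity leaves few enough possibilities for $R$ that the data can choose among them. This leads to weights of the form

$$\tfrac12\{K_h(x-X_i)+K_h(x-S(X_i))\},$$

where $S$ approximates $R$. They are asymmetric about $X_i$, and lie outside the class (1) to which Cline's theorem applies.

In this section, $\|\cdot\|$ is the $L_2$ norm, and $\mathrm{IMSE}_n(h)$ is the exact IMSE of (1) for a sample of size $n$. The next result assumes no smoothness.

**Theorem 3.** *Let $K$ have compact support, bounded variation and integral one, and let $B,\epsilon>0$. There is an estimator $\tilde f$, depending only on the data and on $(K,B,\epsilon)$, with the following property. For all $n\ge2$ and all right-skewed densities on $\mathbb R$ with $f\le B$ and $E\log(1+|X|)\le B$,*

$$E\|\tilde f-f\|^2\le(1+\epsilon)\inf_{h>0}\mathrm{IMSE}_{2n}(h)+Cn^{-2/3}. \tag{8}$$

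*For every density $f\le B$, skewed or not, the same estimator satisfies*

$$E\|\tilde f-f\|^2\le(1+\epsilon)\inf_{h>0}\mathrm{IMSE}_n(h)+Cn^{-1}\log n. \tag{9}$$

The main step is to count the reflections. Write $F_S$ for the distribution function of $S(X)$.

**Lemma 3.** *Let $D$ be a compact interval and $0<\tau\le1$. There is a set $\mathcal N_\tau$ of nonincreasing maps $D\to D$, with $\log|\mathcal N_\tau|\le C\tau^{-1/2}$, such that every right-skewed $f\le B$ supported in $D$ has*

$$\|F_S-F\|_\infty\le2B\tau\quad\text{for some }S\in\mathcal N_\tau.$$

**Proof.** For right-skewed $f$ supported in $D$, let

$$A_f=\{(x,y)\in D^2:\ x,y\ge\ell,\ F(x)+F(y)\ge1\}.$$

This is the part of $D^2$ on or above the graph of $R$, where $R(\ell)=u$ and $R=\ell$ from $u$ onwards. It is compact and convex. A point of $A_f$ stays in $A_f$ when either coordinate is increased within $D$.

The compact convex subsets of a square have Hausdorff $\tau$-nets of log-cardinality $O(\tau^{-1/2})$ (Bronshtein, 1976). At the cost of a constant factor, we may choose such a net for the sets $A_f$ from among themselves. For each $A$ in the net, let $S(x)=\min\{y:(x,y)\in A\}$, with $S(x)=\max D$ if there is no such $y$. These nonincreasing maps form $\mathcal N_\tau$.

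Let $A$ be within $\tau$ of $A_f$. Since $F$ is Lipschitz with constant $B$, for $(x,y)\in D^2$ we have

$$F(x)+F(y)>1+2B\tau\ \Longrightarrow\ (x,y)\in A\ \Longrightarrow\ F(x)+F(y)\ge1-2B\tau.$$

The second implication is immediate. For the first, note that $(x-\tau,y-\tau)\in A_f$, so some point of $A$ is at most $(x,y)$ in both coordinates.

For $y\in D$ with $y<\max D$, we have $F_S(y)=\Pr((X,y)\in A)$. The result follows because $F(X)$ is uniform. For all other $y$, $F_S(y)=F(y)$. □

We also use a simple observation. If $S$ is nonincreasing on an interval $D$, then $x\mapsto x-S(x)$ does not decrease distances there. Hence, if $f\le B$,

$$E\big[g(X-S(X))1_{X\in D}\big]\le B\int g\qquad\text{for all }g\ge0. \tag{10}$$

**Proof of Theorem 3.** We may assume that $n$ is large. Fix a small $\delta\in(0,1/4)$. Set aside $\lceil\delta n\rceil$ observations, and let $n_1$ be the number remaining.

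*Windows.* Put $M_n(h)=\|K_h*f-f\|^2+\|K\|^2/(nh)$. Then

$$0\le M_n(h)-\mathrm{IMSE}_n(h)=\|K_h*f\|^2/n\le C/n.$$

Let $H=\{e^{i/n}:i\in\mathbb Z,\ |i|\le\lceil2n\log n\rceil\}$. Restricting $h$ to $H$ raises the infima of $M_n$ and $M_{2n}$ by at most $C/n$. Indeed, windows below $n^{-2}$ are worse than $h=1$. Windows in $[n^{-2},n^2]$ can be rounded up, since $\|K_h-K_{h'}\|_1\le C|\log(h/h')|$. All windows $h\ge n^2$ have $\|K_h*f\|\le C/n$, and so are equivalent up to $O(1/n)$.

*Maps.* The moment bound provides a fixed compact interval $D$ containing $D_0\equiv[F^{-1}(\delta),F^{-1}(1-\delta)]$. Let $\mathcal M_\tau$ consist of the maps that equal a member of $\mathcal N_\tau$ on an interval $D_1\subset D$ and the identity elsewhere. The endpoints of $D_1$ range over a regular grid of $D$ with mesh at most $\tau$ and $O(1/\tau)$ points. Then $\log|\mathcal M_\tau|\le C\tau^{-1/2}$.

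The conditional law of $X$ on $D_0$ has the same reflection $R$, and its density is at most $2B$. Apply Lemma 3 to this law, and let $D_1$ be the smallest grid interval containing $D_0$. Since $\Pr(X\in D_1\setminus D_0)\le2B\tau$, the resulting $S\in\mathcal M_\tau$ has $\|F_S-F\|_\infty\le6B\tau$. Also $F_S=F$ off $D$. Thus

$$\|F_S-F\|\le C\tau,\qquad\Pr(X\notin D_1)\le2\delta. \tag{11}$$

*Risk of a candidate.* Define

$$\hat f_{h,S}(x)=\frac1{2n_1}\sum_{i=1}^{n_1}\{K_h(x-X_i)+K_h(x-S(X_i))\},$$

and let $S$ satisfy (11). Integration by parts gives

$$E\hat f_{h,S}-K_h*f=\tfrac12(dK_h)*(F_S-F).$$

The measure $dK_h$ has total variation $O(1/h)$, so this function has norm at most $C\tau/h$.

The integrated variance is at most

$$\frac1{2n_1}\Big\{\frac{\|K\|^2}h+E\,\Gamma_h(X-S(X))\Big\},\qquad\Gamma_h(t)\equiv\int K_h(x)K_h(x+t)\,dx.$$

By (10), the event $X\in D_1$ contributes at most $B\|K\|_1^2$ to the expectation. By (11), its complement contributes at most $2\delta\|K\|^2/h$. Consequently

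$$E\|\hat f_{h,S}-f\|^2\le(1+O(\delta))M_{2n}(h)+C\tau^2/h^2+C/n, \tag{12}$$

where the constant in $O(\delta)$ is absolute.

*Selection.* For $h\in H$, let $\tau_h=\min\{1,(h^2/n)^{2/5}\}$. Take as candidates all $\hat f_{h,S}$ with $S\in\mathcal M_{\tau_h}$, with weights $\Delta=\log(2|H||\mathcal M_{\tau_h}|)$. Add the estimators (1) with $h\in H$, based on the same $n_1$ observations, with weights $\log(2|H|)$. Truncate every candidate to $[0,B]$, which cannot increase its loss.

Let $\tilde f$ be chosen by Lemma 2, applied to the observations set aside, conditionally on the others. The candidates of type (1) give (9). For right-skewed $f$, (12) gives, for every $h\in H$,

$$E\|\tilde f-f\|^2\le(1+O(\delta))M_{2n}(h)+Ch^{-2/5}n^{-4/5}+Cn^{-1}\log n.$$

By Young's inequality,

$$Ch^{-2/5}n^{-4/5}=C(nh)^{-2/5}(n^{-2/3})^{3/5}\le\delta M_{2n}(h)+C'n^{-2/3}.$$

Taking $\delta$ small enough gives (8). □

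The remainder in (8) is negligible when the best IMSE is of larger order than $n^{-2/3}$. We now show that the factor two and this threshold both appear in the exact minimax risk.

Let $\varphi_k(x)=\sqrt2\cos\pi kx$, and fix $L>0$ and $B>1$. Let $\mathcal W_\beta$ consist of the densities $f=1+\sum_{k\ge1}\theta_k\varphi_k$ on $[0,1]$ with

$$f\le B,\qquad\sum_{k\ge1}(\pi k)^{2\beta}\theta_k^2\le L^2.$$

Let $\mathcal W_\beta^+$ be its right-skewed members. Pinsker's bound is

$$\Pi(n)\equiv\{L^2(2\beta+1)\}^{1/(2\beta+1)}\Big\{\frac\beta{\pi(\beta+1)n}\Big\}^{2\beta/(2\beta+1)}.$$

The relation $\mathcal R_2^2(\mathcal W_\beta)\sim\Pi(n)$ goes back to Efromovich and Pinsker (1982), and also follows from the proof below.

**Theorem 4.** *As $n\to\infty$,*

$$\mathcal R_2^2(\mathcal W_\beta^+)\sim\begin{cases}\Pi(2n),&0<\beta<1,\\ \Pi(n),&\beta>1.\end{cases}$$

**Proof.** Put $\nu=2n$ if $\beta<1$, and $\nu=n$ if $\beta>1$. Define $N$ and the Pinsker weights by

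$$N^{2\beta+1}=\frac{\nu L^2(\beta+1)(2\beta+1)}{\beta\pi^{2\beta}},\qquad\lambda_k=\{1-(k/N)^\beta\}_+.$$

On $\mathcal W_\beta$ we have $\sum_k(1-\lambda_k)^2\theta_k^2\le L^2(\pi N)^{-2\beta}$. Riemann sums give

$$\frac{L^2}{(\pi N)^{2\beta}}+\frac1\nu\sum_k\lambda_k^2\ \sim\ \frac1\nu\sum_k\lambda_k\ \sim\ \Pi(\nu)\asymp\frac Nn. \tag{13}$$

*Upper bound for $\beta>1$.* Use $1+\sum_k\lambda_k\hat\theta_k\varphi_k$, where $\hat\theta_k$ is the sample mean of $\varphi_k$. Since $E\varphi_k(X)^2=1+\theta_{2k}/\sqrt2$ and $\sum_k\theta_k^2\le B$, the integrated variance is at most $(\sum_k\lambda_k^2+\sqrt{BN})/n$. Now apply (13).

*Upper bound for $\beta<1$.* Split the sample as in Theorem 3, and put $\tau=(nN^2)^{-2/5}$ and $D=[0,1]$. For each $S\in\mathcal N_\tau$, use the same series with

$$\hat\theta_k=\frac1{2n_1}\sum_{i=1}^{n_1}\{\varphi_k(X_i)+\varphi_k(S(X_i))\}.$$

Consider the $S$ provided by Lemma 3. Integration by parts and Bessel's inequality for the sine system give

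$$\sum_{k\le N}(E\hat\theta_k-\theta_k)^2\le(\pi NB\tau)^2.$$

With $W(t)=\sum_k\lambda_k^2\cos\pi kt$ and $X'=S(X)$, the integrated variance is at most

$$\frac1{4n_1}\Big[2\sum_k\lambda_k^2+E\{W(2X)+W(2X')+2W(X-X')+2W(X+X')\}\Big].$$

Summation by parts gives $|W(t)|\le\min\{N,1/\mathrm{dist}(t,2\mathbb Z)\}$.

Each of the four arguments of $W$ lies within $s$ of $2\mathbb Z$ with probability $O(s+\tau)$. For $2X$ and $X+X'$, this event forces $X$ to be within $s$ of $0$ or $1$. For $2X'$ use Lemma 3, and for $X-X'$ use (10). Taking $s=N^{-1/2}$ shows that the expectation is $o(N)$, uniformly in $f$.

Truncate the candidates to $[0,B]$, and select among them by Lemma 2 with equal weights. By (13), the risk is at most

$$(1+O(\delta)+o(1))\,\Pi(2n)+CN^2\tau^2+C\tau^{-1/2}/n.$$

The last two terms are $O(N^{2/5}n^{-4/5})$. This is $o(N/n)$, because $N/n^{1/3}\to\infty$ when $\beta<1$. Let $n\to\infty$ and then $\delta\to0$.

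*Lower bound: the parameter set.* Fix a small $\delta>0$. Let $\mathcal K$ be the set of integers in $[\delta N,(1-\delta)N]$, keeping only the even ones if $\beta<1$. For $\vartheta\in\mathbb R^{\mathcal K}$, put $g_\vartheta=\sum_{k\in\mathcal K}\vartheta_k\varphi_k$. With $\rho=(N/n)^{1/2}\log n$, define the norm

$$G(\vartheta)=\max\Bigg\{\frac{\|g_\vartheta\|_\infty}\rho,\ \Bigg(\frac{\sum_{k}(\pi k)^{2\beta}\vartheta_k^2}{(1-\delta/2)L^2}\Bigg)^{1/2}\Bigg\}.$$

We construct $f_0$ such that, for large $n$, all $f_0+g_\vartheta$ with $G(\vartheta)\le1$ belong to $\mathcal W_\beta^+$, and they tend uniformly to $1$.

If $\beta<1$, take $f_0=1$. The densities are then symmetric about $1/2$, and $\rho\to0$.

If $\beta>1$, let $z=1-1/N$ and $\alpha=C_1N\rho\asymp N^{1-\beta}\log n$, and take

$$f_0(x)=1+\alpha\sum_{k\text{ odd}}z^kk^{-2}\cos\pi kx.$$

Then $f_0\to1$ uniformly. Its Sobolev sum is

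$$O\Big(\alpha^2\sum_kk^{2\beta-4}z^{2k}\Big)=O\big(\alpha^2(\log N+N^{2\beta-3})\big)=o(1),$$

so $f_0+g_\vartheta\in\mathcal W_\beta$ for large $n$. Moreover,

$$-f_0'(x)=\frac{\pi\alpha}2\arctan\frac{2z\sin\pi x}{1-z^2}\ge c\,\alpha\min(1,N\sin\pi x).$$

Bernstein's inequality for trigonometric polynomials gives $\|g_\vartheta'\|_\infty\le\pi N\rho$ and $\|g_\vartheta''\|_\infty\le\pi^2N^2\rho$. Since $g_\vartheta'$ vanishes at $0$ and $1$,

$$|g_\vartheta'(x)|\le CN\rho\min(1,N\sin\pi x).$$

For $C_1$ large enough, $f_0+g_\vartheta$ is therefore decreasing, hence right-skewed.

*Lower bound: the prior.* By smoothly truncating and rescaling a normal density, choose a symmetric, compactly supported density with variance one, a Lipschitz square root and Fisher information at most $1+\delta$. Let $\zeta_k$ be independent draws from it, and let $q_0$ be the joint density of

$$\vartheta_k=s_k\zeta_k,\qquad s_k^2=\frac{1-\delta}n\{(N/k)^\beta-1\}\asymp\frac1n,\qquad k\in\mathcal K.$$

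Under $q_0$, the sum $\sum_k(\pi k)^{2\beta}\vartheta_k^2$ has mean at most $(1-\delta+o(1))L^2$, and its terms are independent and $O(1/N)$. Also, $\|g_\vartheta\|_\infty$ is at most twice the maximum of $|g_\vartheta|$ over a fixed grid of $O(N)$ points. Applying Hoeffding's inequality to the sum and at each grid point, we find a fixed $\eta\in(0,1)$ such that

$$\Pr\nolimits_{q_0}(G>1-\eta)\le e^{-cN}+CNe^{-c\log^2n}. \tag{14}$$

Let $\chi=\min\{1,(1-G)_+/\eta\}$, and use the prior $q\propto q_0\chi^2$, which is supported in $\{G\le1\}$. The partial derivatives of $\chi$ are $O(\sqrt n)$ and vanish where $G<1-\eta$. The bound (14) is smaller than any power of $n$. Hence $\int q_0\chi^2\to1$ and, uniformly in $k\in\mathcal K$,

$$4\int(\partial_k\sqrt q)^2\le(1+\delta+o(1))\,s_k^{-2}.$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error for $\vartheta_k$ from below by the reciprocal of the sum of this prior information and the mean Fisher information of the sample. The latter is the prior mean of $n\int\varphi_k^2/(f_0+g_\vartheta)$, which is $n(1+o(1))$.

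Apply this to the estimators $\int(\hat f-f_0)\varphi_k$, and use Bessel's inequality. Every $\hat f$ has Bayes IMSE at least

$$(1-o(1))\sum_{k\in\mathcal K}\frac1{n+(1+\delta)s_k^{-2}}\ge\frac{1-O(\delta)-o(1)}n\sum_{k\in\mathcal K}\lambda_k.$$

By (13), the right-hand side is $(1-O(\delta)-o(1))\Pi(\nu)$ in both cases, since only half of the indices occur when $\nu=2n$. Let $n\to\infty$ and then $\delta\to0$. □

**Remark 4.** For $\beta<1$, the lower bound uses only densities symmetric about $1/2$. Knowing the direction of skewness is then asymptotically as good as knowing both that the density is symmetric and where its centre lies.

**Remark 5.** For $\beta>1$, the lower bound uses only decreasing densities, in line with Efromovich (2001). The unrestricted value $\Pi(n)$ follows for every $\beta>0$ by taking $\nu=n$, $f_0=1$ and indices of both parities, together with the first upper bound.

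Theorems 1 and 4 can be read as exchange rates between sample sizes. Table 1 gives the number of observations needed, without the skewness restriction, to match the minimax IMSE of $n$ observations with it.

**Table 1.** Exchange rates for prior knowledge of skewness

| $\beta$ | IMSE order on $\mathcal F_\beta$ | IMSE order on $\mathcal S_\beta$ | Equivalent sample on $\mathcal F_\beta$ (order) | Equivalent sample on $\mathcal W_\beta$ (asymptotic) |
|---|---|---|---|---|
| $1/2$ | $n^{-1/3}$ | $n^{-1/2}$ | $n^{3/2}$ | $2n$ |
| $1$ | $n^{-1/2}$ | $n^{-2/3}$ | $n^{4/3}$ | not determined |
| $2$ | $n^{-2/3}$ | $n^{-7/9}$ | $n^{7/6}$ | $n$ |
| $4$ | $n^{-4/5}$ | $n^{-13/15}$ | $n^{13/12}$ | $n$ |

## 4. Concluding comments

The results support Abadir and Lawford's view that the direction of skewness is useful information, provided that skewness is taken in van Zwet's sense. Both gains arise because the upper half of the distribution is a convex image of the lower half. When the lower half is smooth and confined to a bounded interval, this regularises an arbitrarily heavy upper tail. When the density is rough, it allows each half of the sample to be reused for the other.

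We have not determined the exact constant in Theorem 4 at $\beta=1$. Also, the estimators of Section 3 search over very large finite families of maps. They establish what can be attained, and a computationally efficient version remains to be found.

## References

Abadir, K.M., Lawford, S., 2004. Optimal asymmetric kernels. Economics Letters 83, 61–68.

Arab, I., Oliveira, P.E., Wiklund, T., 2021. Convex transform order of Beta distributions with some consequences. Statistica Neerlandica 75, 238–256.

Birgé, L., 1987. On the risk of histograms for estimating decreasing densities. Annals of Statistics 15, 1013–1022.

Bronshtein, E.M., 1976. ε-entropy of convex sets and functions. Siberian Mathematical Journal 17, 393–398.

Chen, S.X., 2000. Probability density function estimation using gamma kernels. Annals of the Institute of Statistical Mathematics 52, 471–480.

Cline, D.B.H., 1988. Admissible kernel estimators of a multivariate density. Annals of Statistics 16, 1421–1427.

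Efromovich, S., 2001. Density estimation under random censorship and order restrictions: from asymptotic to small samples. Journal of the American Statistical Association 96, 667–684.

Efromovich, S., Pinsker, M.S., 1982. Estimation of square-integrable probability density of a random variable. Problems of Information Transmission 18, 175–189.

Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

Goldenshluger, A., Lepski, O., 2014. On adaptive minimax density estimation on $\mathbb R^d$. Probability Theory and Related Fields 159, 479–543.

Juditsky, A., Lambert-Lacroix, S., 2004. On minimax density estimation on $\mathbb R$. Bernoulli 10, 187–220.

Kiefer, J., 1982. Optimum rates for non-parametric density and regression estimates under order restrictions. In: Statistics and Probability: Essays in Honor of C.R. Rao. North-Holland, Amsterdam, pp. 419–428.

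Kraft, C.H., Lepage, Y., van Eeden, C., 1985. Estimation of a symmetric density function. Communications in Statistics, Theory and Methods 14, 273–288.

Massart, P., 2007. Concentration Inequalities and Model Selection. Springer, Berlin.

Meloche, J., 1991. Estimation of a symmetric density. Canadian Journal of Statistics 19, 151–164.

Ouimet, F., 2026. Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target. arXiv:2602.10103.

Reynaud-Bouret, P., Rivoirard, V., Tuleau-Malot, C., 2011. Adaptive density estimation: a curse of support? Journal of Statistical Planning and Inference 141, 115–139.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

van Zwet, W.R., 1964. Convex Transformations of Random Variables. Mathematisch Centrum, Amsterdam.

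van Zwet, W.R., 1979. Mean, median, mode II. Statistica Neerlandica 33, 1–5.

Wand, M.P., Marron, J.S., Ruppert, D., 1991. Transformations in density estimation. Journal of the American Statistical Association 86, 343–361 (with discussion).
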